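# Contrastive Functional Principal Components Beyond the Critical Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive functional principal component analysis (CFPCA) summarizes foreground curves by the leading eigenfunctions of $C_x-\alpha C_y$, a weighted difference of covariance operators. Past a critical contrast $\alpha$, this operator has no positive eigenvalue and the population component does not exist. The algorithm still returns one, and we determine its behavior. We assume fully observed curves, proportional sample sizes, regularly varying background eigenvalues, a foreground covariance that is a compact relative perturbation of the background covariance, and a moment bound on quadratic forms. The estimated eigenfunction then escapes to high frequencies and becomes orthogonal to every fixed curve. Yet, when the leading variance ratio exceeds one and is simple, its scores remain correlated with the foreground-specific signal up to a *second* critical contrast. We give this contrast and the limiting correlation in closed form. The second critical contrast exceeds the square of the first and can be infinite. Between the two, enlarging the background sample relative to the foreground lowers the correlation, and one multiplication by the sample covariance recovers the signal curve consistently.

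## Introduction

Contrastive dimension reduction looks for variation that is enriched in a foreground group relative to a background group. Contrastive PCA (Abid et al. 2017) does this through the matrix $C_x-\alpha C_y$, and CFPCA (Zhang and Li 2025) carries the construction over to curves. The contrast $\alpha$ is tuned, often over a wide range. Abid et al. scan values up to 1000, and Zhang and Li select $\alpha$ partly by how well the scores separate subgroups.

For curves, large contrasts create a difficulty that matrices do not have. The limit $\alpha=\infty$ has been described as giving a curve orthogonal to the background components (Zhang and Li 2025; see also Hawke et al. 2025). If the background has full rank, there is no such curve. The population problem can lose its maximizer even at a modest finite $\alpha$, and the consistency theorem of Zhang and Li, which needs positive separated eigenvalues, then does not apply. This raises a question that, to our knowledge, has not been asked: **what does CFPCA estimate when its target no longer exists?**

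An example shows the answer. Let the background be Brownian motion on $[0,1]$, let the foreground be Brownian motion plus an independent drift $\pm t$ with equally likely signs, and take two large samples of equal size.

- For $1\le\alpha<2$, the first contrastive functional principal component (CFPC) is consistent in the usual sense.
- For $2<\alpha<14$, it is a high-frequency curve, asymptotically orthogonal to the drift. Nevertheless, its scores have limiting squared correlation $(14-\alpha)/(2\alpha+8)$ with the endpoint $x(1)$, the sufficient statistic for the drift.
- For $\alpha\ge14$, its scores are asymptotically uncorrelated with every fixed label.

In the middle range, a score plot shows a real difference between subgroups that persists on new data, while the plotted CFPC estimates no population curve.

The second transition is of the type found by Baik, Ben Arous, and Péché (2005). Related results describe eigenvectors and scores in spiked PCA (Paul 2007; Lee, Zou, and Wright 2010), spiked Fisher matrices (Wang and Yao 2017), and contrastive learning from pairs (Wu, Sun, and Yang 2025). The closest is Fan, Johnstone, and Sun (2018), on spiked variance component estimators, which include differences of Wishart matrices. In those works the dimension grows with the sample size. Here the two laws are fixed and the transition is driven by the tuning parameter. Random matrix behavior under a fixed trace-class covariance is known for ridge regression (Cheng and Montanari 2024); see also Dereziński et al. (2020) and Cheng (2026). A classical example of degeneracy in functional data is unsmoothed canonical correlation analysis (Leurgans, Moyeed, and Silverman 1993).

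The Method section sets up the problem, and the Theory section states three limit theorems. Application works out the Brownian example, and Discussion lists limitations. All proofs are in the Supplement.

## Method

Let $x_1,\dots,x_N$ and $y_1,\dots,y_M$ be independent iid samples of square-integrable random curves in $L^2([0,1])$, with covariance operators $C_x,C_y$. The laws are fixed and $N/M\to\rho\in(0,\infty)$. Let $\widehat C_x,\widehat C_y$ be the centered sample covariance operators, with divisors $N,M$. Because of the centering, we may take both population means to be zero. CFPCA returns the leading eigenvalues $\widehat\lambda_j$ and unit eigenfunctions $\widehat v_j$ of

$$\widehat C(\alpha)=\widehat C_x-\alpha\widehat C_y .$$

Write $C_y=\sum_k\mu_k\,\phi_k\otimes\phi_k$, where $\mu_1\ge\mu_2\ge\dots>0$ and $\{\phi_k\}$ is an orthonormal basis. We make three assumptions.

**(A1)** For some $\beta>1$ and all $t>0$, $\mu_{\lceil tk\rceil}/\mu_k\to t^{-\beta}$ as $k\to\infty$.

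**(A2)** $C_x=C_y^{1/2}\Sigma C_y^{1/2}$, where $\Sigma-I$ is compact and self-adjoint.

**(A3)** For $z=x$ and $z=y$, the vector $\xi=(\langle z,\phi_k\rangle/\sqrt{\mu_k})_{k\le d}$ satisfies

$$\mathbb E\left|\xi^\top F\xi-\mathbb E\,\xi^\top F\xi\right|^4\le C\|F\|_2^4 \tag{1}$$

for all $d$ and all symmetric $F$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

By the Feldman–Hájek theorem, two equivalent Gaussian laws satisfy (A2). They also satisfy (A3). The bound (1) holds more generally for independent coordinates with bounded eighth moments (Bai and Silverstein 2010, Lemma B.26).

If $y$ satisfies (1), then (A2) and (A3) hold in the latent model $x=\sum_{l\le L}A_l\widetilde w_l+y'$. Here $y'$ is a copy of $y$ independent of the $A_l$, the $A_l$ have eight moments, and the curves $\widetilde w_l$ lie in the Cameron–Martin space, which is the range of $C_y^{1/2}$. The $A_l$ may encode subgroups.

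Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $\Sigma$ above 1, with orthonormal eigenfunctions $e_j$. Set $\tau_j=1$ if there are fewer than $j$. These are the leading foreground-to-background variance ratios. When $\tau_j>1$, define the *signal curve* and the *ideal score* by

$$w_j=C_y^{1/2}e_j,\qquad \chi_j=\sum_k\mu_k^{-1/2}\langle e_j,\phi_k\rangle\langle x,\phi_k\rangle .$$

The series converges in mean square, $\operatorname{Var}\chi_j=\tau_j$, and $\mathbb E[\chi_jx]=\tau_jw_j$. In the latent model with nonsingular $\operatorname{Cov}(A)$, the $w_j$ span the same space as the $\widetilde w_l$.

We have $C_x-\alpha C_y=C_y^{1/2}(\Sigma-\alpha)C_y^{1/2}$, and $C_y^{1/2}$ is injective with dense range. So for $\alpha>1$ this operator has exactly $\#\{l:\tau_l>\alpha\}$ positive eigenvalues, and $\tau_j$ is the critical contrast of the $j$-th component. For $\alpha>\tau_1$, the population objective is negative at every unit curve, and its supremum 0 is not attained.

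Algorithm 1 adds one step to CFPCA. That step is the usual conversion of a filter into a pattern (Haufe et al. 2014).

**Algorithm 1: CFPCA with pattern recovery**

1. **Input** the two samples, a contrast $\alpha$ and an index $j$.
2. Compute $\widehat v_j$ and the scores $\langle x_i,\widehat v_j\rangle$.
3. **Return** the scores and $\widehat w_j=\widehat C_x\widehat v_j/\|\widehat C_x\widehat v_j\|$.

## Theory

Put $c_\beta=(\pi/\beta)/\sin(\pi/\beta)$. For $1<\tau<\alpha\le\infty$, define

$$\Lambda_\alpha(\tau)=c_\beta^\beta\,\frac{1+\rho\tau}{(1-\tau/\alpha)^{\beta}}\left(\frac{\tau(\rho+1/\alpha)}{\tau-1}\right)^{\beta-1},$$

$$h_\alpha(\tau)=\frac{\rho}{1+\rho\tau}+\frac{\beta}{\alpha-\tau},\qquad R_\alpha(\tau)=1-\frac{\beta-1}{\tau(\tau-1)\,h_\alpha(\tau)} .$$

Differentiation gives $\Lambda_\alpha'=\Lambda_\alpha h_\alpha R_\alpha$. The function $R_\alpha$ has positive derivative and runs from $-\infty$ to 1. Its unique zero $\tau_*(\alpha)$ therefore minimizes $\Lambda_\alpha$.

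Throughout this section, fix $j$ and $\alpha_0>\tau_j$, and set $\sigma=\max\{\tau_j,\tau_*(\alpha)\}$. We write $X_N\rightrightarrows X$ if

$$\sup_{\alpha_0\le\alpha<\infty}|X_N(\alpha)-X(\alpha)|\to0\quad\text{in probability}.$$

This uniformity allows any data-dependent choice of $\alpha\ge\alpha_0$, however large.

**Theorem 1.** *Under (A1)–(A3),*

$$\widehat\lambda_j/\mu_N\rightrightarrows\Lambda_\alpha(\sigma). \tag{2}$$

*For every bounded continuous $f$ on $[0,\infty)$,*

$$\sum_k f(k/N)\langle\widehat v_j,\phi_k\rangle^2\rightrightarrows\frac{\beta}{c_\beta}\int_0^\infty\frac{f(\kappa t)\,t^\beta}{(1+t^\beta)^2}\,dt,\qquad \kappa=\frac{(\sigma-1)(1-\sigma/\alpha)}{c_\beta\,\sigma(\rho+1/\alpha)}. \tag{3}$$

*In particular, $\langle\widehat v_j,v\rangle\rightrightarrows0$ for every fixed curve $v$.*

The energy of the CFPC thus peaks near the background component of index $\kappa N$. Up to scale, its profile is the same whether or not a signal is present.

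We turn to the scores. A *label* is a real random variable $\psi$ with finite positive variance, such that the pairs $(x_i,\psi_i)$ are iid from a fixed law and independent of the background. Examples are a subgroup indicator, a latent coefficient, and $\chi_j$ itself. Let $\widehat r_{\rm in}$ be the sample correlation between $\psi_i$ and $\langle x_i,\widehat v_j\rangle$. Let $\widehat r_{\rm out}$ be the correlation between $\psi$ and $\langle x,\widehat v_j\rangle$ for a new pair, given the data.

**Theorem 2.** *Assume (A1)–(A3), and let $\tau_j>1$ be a simple eigenvalue of $\Sigma$. For every label $\psi$,*

$$\widehat r_{\rm in}^{\,2},\ \widehat r_{\rm out}^{\,2}\ \rightrightarrows\ \max\{R_\alpha(\tau_j),0\}\,\operatorname{corr}(\psi,\chi_j)^2 . \tag{4}$$

*If instead $\tau_j=1$, both limits are zero.*

Solving $R_\alpha(\tau_j)>0$ gives $\alpha<\alpha_j^\dagger$, where the second critical contrast is

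$$\alpha_j^\dagger=\tau_j+\beta\Big/\left(\frac{\beta-1}{\tau_j(\tau_j-1)}-\frac{\rho}{1+\rho\tau_j}\right)_+ \tag{5}$$

and $\beta/0=\infty$. Three consequences follow from these formulas.

First, $\alpha_j^\dagger>\tau_j^2$ for all $\beta$ and $\rho$. Overshooting the critical contrast up to its square therefore leaves the scores informative.

Second, $\alpha_j^\dagger=\infty$ exactly when $\tau_j(\tau_j-\beta)\ge(\beta-1)/\rho$.

Third, $R_\alpha(\tau_j)$ is strictly increasing in $\rho$. At a fixed contrast between the two critical values, *more background curves per foreground curve make the scores worse*.

Although the correlation in (4) is below one, the signal curve can be recovered with vanishing error.

**Theorem 3.** *Assume (A1)–(A3), and let $\tau_j>1$ be simple. For every $\delta>0$,*

$$\min_\pm\left\|\widehat w_j\pm\frac{w_j}{\|w_j\|}\right\|\to0$$

*in probability, uniformly over those $\alpha\ge\alpha_0$ with $R_\alpha(\tau_j)\ge\delta$.*

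## Application

Let $y$ be Brownian motion and $x(t)=At+y'(t)$. The drift $A$ is independent of $y'$ and has mean zero, variance $s^2>0$ and eight moments. This is a simple model for log prices with a firm-specific trend.

Here $\mu_k=\{(k-\tfrac12)\pi\}^{-2}$, so $\beta=2$, and the $\phi_k$ are sine waves. The curve $t$ has Cameron–Martin norm one, which gives

$$\tau_1=1+s^2,\qquad w_1(t)=t,\qquad \chi_1=x(1).$$

By (5), $\alpha_1^\dagger=\infty$ exactly when $s^4\ge1+1/\rho$. For $s=1$, the critical contrasts are $2$ and $6+8\rho$.

| $M/N$ | $\alpha=3$ | $\alpha=6$ | $\alpha=10$ | $\alpha=20$ | $\alpha_1^\dagger$ |
|---|---|---|---|---|---|
| 1/4 | 0.80 | 0.47 | 0.28 | 0.10 | 38 |
| 1 | 0.79 | 0.40 | 0.14 | 0 | 14 |
| 4 | 0.77 | 0.25 | 0 | 0 | 8 |

Table 1: Limiting squared correlation between the first score and $x(1)$ when $s=1$. The entries are computed from (4) and (5), not simulated.

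For instance, with $M=N$ and $\alpha=6$, the energy of $\widehat v_1$ peaks at the sine wave of index $4N/(7\pi)$. Its oscillations are a sampling artifact, and $\widehat w_1$ converges to the straight line $\pm\sqrt3\,t$.

## Discussion

Under (A1)–(A3), an association between CFPC scores and subgroups does not validate the shape of the CFPC, even if the association is confirmed on held-out curves. Between the two critical contrasts, the curve to interpret is $\widehat w_j$. Several cases are left open.

**Discretization:** Our curves are fully observed. Since the relevant indices are of order $N$, a grid of comparable size should change the constants.

**Other laws:** The assumptions exclude finite-rank backgrounds, signals outside the Cameron–Martin space, and curves multiplied by a random overall scale.

**Fluctuations:** We prove first-order limits only. A test based on (2) would need a limit law, and the window in which $\alpha\to\tau_j$ is not covered.

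## Supplement

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, $\operatorname{ind}$ for the number of negative eigenvalues, and $\lambda_k$ for the $k$-th max–min value. "Whp" means with probability tending to one.

The plan is to count the eigenvalues of small perturbations of $\widehat C(\alpha)$ and to deduce the eigenfunction limits from these counts.

### Preservation of Inertia

The first lemma is an exact separation statement in the sense of Bai and Silverstein (1999). Its proof exchanges one observation at a time for a multiple of its second moment, an idea taken from Cheng and Montanari (2024). Keeping the matrix invertible by tracking traces of its inverse follows the barrier method (Srivastava and Vershynin 2013; Chafaï and Tikhomirov 2018).

**Lemma 1.** *For each $N$, let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be independent and satisfy (1), with $n=O(N)$ and $d=d_N$ arbitrary. Put $\Gamma_i=\mathbb E\xi_i\xi_i^\top$. Assume the following, uniformly in $i$ and $N$.*

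1. *$\|\Gamma_i\|$ is bounded. For each $\delta>0$, so is the number of eigenvalues of $\Gamma_i$ outside $[1-\delta,1+\delta]$.*
2. *$T$ is a deterministic invertible symmetric matrix for which $\|T^{-1}\|$, $\operatorname{ind}T$, $u=\operatorname{tr}T^{-1}/N$ and $m=\operatorname{tr}T^{-2}/N$ are bounded.*
3. *The numbers $c_1,\dots,c_n\ne0$ satisfy $\operatorname{sign}(c_i)(c_i+u)\ge4c_0$ and $mS\le1-c_0$, where $S=N^{-1}\sum_i(c_i+u)^{-2}$ and $c_0>0$ is fixed.*

*Let*

$$P=T+\frac1N\sum_{i=1}^n\left(\frac{\xi_i\xi_i^\top}{c_i}-\frac{\Gamma_i}{c_i+u}\right).$$

*Then there is $\delta>0$ such that whp $\operatorname{ind}(P+E)=\operatorname{ind}T$ for all symmetric $E$ with $\|E\|\le\delta$.*

*Proof.* The first assumption gives $|\operatorname{tr}A(\Gamma_i-I)|\le\delta\|A\|_1+C_\delta\|A\|$ for every $\delta>0$. Hence, uniformly,

$$\operatorname{tr}A\Gamma_i=\operatorname{tr}A+o(N)\quad\text{if }\|A\|_1=O(N)\text{ and }\|A\|=O(N^{2/3}). \tag{6}$$

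*Step 1: the interpolation.* Start from $P_0=T$, write $G_i=P_i^{-1}$, and set

$$\gamma_i=\left(c_i+\frac{\operatorname{tr}G_{i-1}\Gamma_i}{N}\right)^{-1},\qquad P_i=P_{i-1}-\frac{\gamma_i\Gamma_i}{N}+\frac{\xi_i\xi_i^\top}{Nc_i}.$$

Fix $K>1+\sup_N m/(1-mS)$. Stop after the first step that fails, as defined below, or that violates one of

$$|\operatorname{tr}G_i/N-u|\le c_0,\qquad m_i:=\operatorname{tr}G_i^2/N\le K,\qquad \operatorname{tr}G_i^4\le N^{4/3}. \tag{7}$$

Consider a step $i$ that is carried out. Write $G=G_{i-1}$, drop the other subscripts, and assume inductively that $\operatorname{ind}G=\operatorname{ind}T$. Then $\|G\|\le N^{1/3}$ and $\|G\|_1\le\operatorname{tr}G+2\|G\|\operatorname{ind}T=O(N)$. By (6), $\operatorname{sign}(c)/\gamma\ge2c_0$ for large $N$.

The matrix $P_{i-1}-t\gamma\Gamma/N$ is invertible for $0\le t\le1$, so its index is constant. At $t=1$ its inverse is

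$$G'=UG=GU^\top,\qquad U=(I-\gamma G\Gamma/N)^{-1},\qquad\|U-I\|_2=O(N^{-1/2}),$$

and $G'-G=\gamma G'\Gamma G/N$.

Put $V=(\xi^\top G'\xi-\operatorname{tr}G\Gamma)/N$. If $|V|\le c_0$, then $c+\xi^\top G'\xi/N=\gamma^{-1}+V$ has the sign of $c$. The determinant ratio $1+t\xi^\top G'\xi/(Nc)$ is then positive on $[0,1]$, so the rank-one update also preserves the index. Moreover,

$$G_i=G'-\widehat\gamma\,G'\xi\xi^\top G'/N,\qquad \widehat\gamma=(\gamma^{-1}+V)^{-1}.$$

If $|V|>c_0$, the step *fails*, and we define $G_i$ by the same formula with $\widehat\gamma=\gamma$.

*Step 2: one-step estimates.* Expectations here are conditional on the past. We have $\mathbb EV=O(N^{-1})$ and, by (1), $\mathbb EV^4=O(N^{-2})$. So whp no step fails. In all cases $\widehat\gamma$ is bounded, $|\widehat\gamma-\gamma|\le C|V|$, and $|\widehat\gamma-\gamma+\gamma^2V|\le CV^2$. Therefore

$$\mathbb E(\widehat\gamma-\gamma)=O(N^{-1}),\qquad \mathbb E(\widehat\gamma-\gamma)^4=O(N^{-2}).$$

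Let $\Delta=G_i-G$, and let $F$ be symmetric and determined by the past. Put $H=GFG$, $H'=UHU^\top$ and $Y=\xi^\top H'\xi-\operatorname{tr}H'\Gamma$. Then

$$N\operatorname{tr}F\Delta=\gamma\operatorname{tr}HU^\top\Gamma-\widehat\gamma\,\xi^\top H'\xi=-\widehat\gamma Y-(\widehat\gamma-\gamma)\operatorname{tr}H'\Gamma+O(N^{-1/2}\|H\|_2).$$

Here $\mathbb EY=0$ and $\mathbb EY^2\le C\|H\|_2^2$. Also $\|H\|_2\le N^{1/3}\|FG\|_2$ and $\|H'\|_1\le CN^{1/2}\|FG\|_2$. It follows that

$$|\mathbb E\operatorname{tr}F\Delta|\le CN^{-7/6}\|FG\|_2,\qquad \mathbb E(\operatorname{tr}F\Delta)^2\le CN^{-4/3}\|FG\|_2^2. \tag{8}$$

Next, $\|G'-G\|_2=O(N^{-1/6})$. Applying (1) and (6) to $G'^2=UG^2U^\top$ gives $\|G'\xi\|^2/N=m_{i-1}+o(1)$ in $L^4$. Hence

$$\|\Delta\|_2=|\gamma|\,m_{i-1}+o(1)\quad\text{in }L^4. \tag{9}$$

Finally, (1) implies $\mathbb E\|A\xi\|^4\le C\|A\|_2^4$. By Cauchy–Schwarz,

$$\mathbb E\|G\Delta\|_2^2\le CN^{-2}\|GG'\|_2^2\left(\|G\|^2+\|G'\|_2^2\right)\le CN^{-1}\operatorname{tr}G^4. \tag{10}$$

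*Step 3: the bounds (7) persist.* The statements in this step hold uniformly up to and including the stopping step.

For $F=I$ and $F=G$ we have $\|FG\|_2=O(N^{2/3})$. By (8) and Doob's inequality, the partial sums of $\operatorname{tr}F\Delta$ are $O_P(N^{1/2})$. The case $F=I$ gives $\operatorname{tr}G_i/N=u+o_P(1)$, and hence $\gamma_i=(c_i+u)^{-1}+o_P(1)$.

Since $\operatorname{tr}G_i^2=\operatorname{tr}G^2+2\operatorname{tr}G\Delta+\|\Delta\|_2^2$, the case $F=G$ and (9) give, for any $\delta>0$, whp

$$m_i\le s_i:=m+\delta+\frac1N\sum_{1\le l\le i}\frac{m_{l-1}^2}{(c_l+u)^2}.$$

From $m_{i-1}\le s_{i-1}$ we get $s_i^{-1}\ge s_{i-1}^{-1}-N^{-1}(c_i+u)^{-2}$. Thus $s_i^{-1}\ge(m+\delta)^{-1}-S$, and $m_i<K$ if $\delta$ is small.

For the third bound, expanding the fourth power gives

$$\operatorname{tr}(G+\Delta)^4\le\operatorname{tr}G^4+4\operatorname{tr}G^3\Delta+8\|G\Delta\|_2^2+3\|\Delta\|_2^4 .$$

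By (8) with $F=G^3$, (9) and (10), the conditional mean is at most $(1+C/N)\operatorname{tr}G^4+C$. So the stopped sequence $(1+C/N)^{-i}(N+\operatorname{tr}G_i^4)$ is a nonnegative supermartingale starting at $O(N)$. The third bound is therefore violated with probability $O(N^{-1/3})$.

Whp the process thus completes all $n$ steps with $\operatorname{ind}P_n=\operatorname{ind}T$. Moreover, $\|P_n-P\|=o_P(1)$.

*Step 4: the margin.* Let

$$W=I+\frac{m}{1-mS}\cdot\frac1N\sum_i\frac{\Gamma_i}{(c_i+u)^2},\qquad T_\pm=T\pm2\delta W .$$

For small $\delta$, the matrices $T_\pm$ satisfy the hypotheses with a smaller $c_0$ and have the index of $T$. By the resolvent expansion and (6),

$$\operatorname{tr}T_\pm^{-1}/N=u\mp\frac{2\delta m}{1-mS}+O(\delta^2)+o(1).$$

The corresponding matrices $P_\pm$ therefore equal $P\pm2\delta I+O(\delta^2)+o(1)$ in operator norm. Applying Steps 1–3 to $T_\pm$, we find whp two matrices of index $\operatorname{ind}T$, one above $P+\delta I$ and one below $P-\delta I$. The index is monotone, which proves the lemma. ∎

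As a first consequence, whp

$$\widehat C_x\preceq C(C_y+\mu_NI). \tag{11}$$

To see this, apply the lemma to the foreground vectors in (A3), with $c_i=-1$ and $T=K\operatorname{diag}(1+\mu_N/\mu_k)$. By (A1), $u=O(1/K)$ and $m=O(1/K^2)$. For large $K$ we obtain $N^{-1}\sum_i\xi_i\xi_i^\top\preceq T+2\|\Sigma\|I$ whp. The sequence $d_N$ is arbitrary and centering only lowers the left side, so (11) follows.

### Counting Eigenvalues

Fix $\alpha\in(1,\infty]$ and put $a=1/\alpha$. A statement holds *locally* if there is a neighborhood of $\alpha$ in $(1,\infty]$ such that whp it holds at all finite contrasts in that neighborhood. A quantity *converges locally* if, for each tolerance, it is locally within that tolerance of its limit. All our limits are continuous on the compact set $[\alpha_0,\infty]$, so local convergence at each of its points implies $\rightrightarrows$. We now drop $\alpha$ from the notation.

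For $\tau\in(1,\alpha)$, set

$$u=\frac{1-a\tau}{1+\rho\tau},\qquad p=\frac1{a+\rho u}=\frac{1+\rho\tau}{a+\rho},\qquad q=\frac1{1-u}=\frac p\tau,\qquad\theta=p-q .$$

Let $\psi$ be a bounded label with mean 0 and variance 1. Put

$$\widehat z=\frac1N\sum_i(\psi_i-\bar\psi)x_i,\qquad g=\sum_k\mu_k^{-1/2}\,\mathbb E[\psi\langle x,\phi_k\rangle]\,\phi_k .$$

Then $\|g\|^2\le\|\Sigma\|$ and $\langle g,e_j\rangle=\mathbb E\psi\chi_j$. We consider perturbations

$$\Psi=\mu_N\sum_kf(k/N)\,\phi_k\otimes\phi_k+C_y^{1/2}\Omega C_y^{1/2}+\omega\,\widehat z\otimes\widehat z. \tag{12}$$

Here $f$ is continuous with compact support, $\omega$ is real, and $\Omega-\eta I$ is compact and self-adjoint for some real $\eta$.

**Lemma 2.** *Suppose that $\zeta>\sup|f|$, $\eta<\theta$ and $\omega(q-1)<1$. Suppose also that $b(t)=(\zeta-f(t))t^\beta+\theta-\eta$ satisfies*

$$\int_0^\infty b^{-1}=u,\qquad D:=(q^2+\rho p^2)\int_0^\infty b^{-2}<1, \tag{13}$$

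*and that $\tau$ is not an eigenvalue of*

$$\Sigma^\Psi=\Sigma+\frac\Omega q+\frac{q\omega}{1-\omega(q-1)}\,g\otimes g .$$

*Then, locally, $\widehat C+\Psi$ has as many eigenvalues above $\zeta\mu_N$ as $\Sigma^\Psi$ has above $\tau$.*

*Proof.* First take deterministic finite contrasts $\alpha_N\to\alpha$. Compress all operators to the span of $\phi_1,\dots,\phi_d$, where $d/N\to\infty$.

Extend the foreground vectors of (A3) to $(\xi,\psi,1,0)$ and the background vectors to $(\xi,0,0,1)$. If $\omega=0$, omit the $\psi$ coordinate. The extended vectors $\widetilde\xi$ still satisfy (1), because (1) also bounds the fourth moments of linear forms. Let $\Gamma_x,\Gamma_y$ be their second moments, and define

$$L=\operatorname{diag}\{(\zeta-f(k/N))\mu_N/\mu_k\},\qquad Q=(L-\Omega)\oplus(1+1/\omega)\oplus0\oplus0,$$

$$T=Q-q\Gamma_x+p\Gamma_y,\qquad \widetilde P=Q-\frac1N\sum_{\rm foreground}\widetilde\xi\widetilde\xi^\top+\frac{\alpha_N}M\sum_{\rm background}\widetilde\xi\widetilde\xi^\top .$$

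*The deterministic matrix.* The matrix $T$ is $L\oplus0$ plus the compression of a fixed operator $T_\infty=(\theta-\eta)I+\mathcal K$, with $\mathcal K$ compact. Eliminating the added coordinates of $T_\infty$, last to first, gives pivots $p$, $-q$, $1+1/\omega-q$ and Schur complement $q(\tau-\Sigma^\Psi)$. So $T_\infty$ is invertible.

Let $J=(L\oplus0+(\theta-\eta)I)^{-1/2}$, extended by zero to the coordinates $k>d$. Then $J\to(\theta-\eta)^{-1/2}I$ strongly, so $I+J\mathcal KJ\to T_\infty/(\theta-\eta)$ in norm. For large $N$ it follows that $\operatorname{ind}T=\operatorname{ind}T_\infty$ and $T^{-1}=J(I+\mathcal K_N)J$, where $\mathcal K_N$ converges in norm to a compact operator.

By (A1) and dominated convergence, $N^{-1}\operatorname{tr}J^{2s}\to\int b^{-s}$ for $s=1,2$. The domination comes from Potter's bound $\mu_k/\mu_N\le C(k/N)^{-(1+\beta)/2}$, valid for $k\ge N$ and large $N$. Approximating $\mathcal K_N$ by an operator of bounded rank gives $\|T^{-1}-J^2\|_1=o(N)$. Hence $N^{-1}\operatorname{tr}T^{-s}$ has the same limits.

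*The random matrix.* Apply Lemma 1 with $c_i=-1$ for the foreground and $c_i=M/(N\alpha_N)$ for the background. By (13), $mS\to D<1$, and the matrix $P$ of that lemma is $\widetilde P+o(1)$.

The margin in Lemma 1 lets us replace the entry $1+1/\omega$ of $Q$ in $\widetilde P$ by $\widehat{\operatorname{Var}}\,\psi+1/\omega$. Eliminating the added coordinates then gives pivots $\alpha_N$, $-1$, $1/\omega$, which have the same signs as those of $T_\infty$. The first two eliminations center the samples. The final Schur complement is

$$C_y^{-1/2}\left(\zeta\mu_NI-\widehat C(\alpha_N)-\Psi\right)C_y^{-1/2},$$

with all operators compressed. Sylvester's law of inertia gives the asserted count for the compression.

*Removing the restrictions.* Regard $p,q,\theta$ and $\tau=p/q$ as functions of $(u,a)$. The $u$-derivative of $\int b^{-1}-u$ is $D-1\ne0$. By the implicit function theorem, the hypotheses hold, with the same count, for all nearby $(\zeta,a)$ with $a\ge0$.

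Choose $d_N$ so large that compression changes the compact operator $\widehat C(\alpha_N)+\Psi$ by $o_P(\mu_N)$. The counts at levels slightly above and below $\zeta$ then give the count without compression.

Finally, the count is nonincreasing in the contrast. For finite $\alpha$, apply the result at the two ends of a small interval around $\alpha$. For $\alpha=\infty$, note that for each sample the count is eventually constant in the contrast. Apply the result at one large fixed contrast, and at a sequence $\alpha_N\to\infty$ that whp lies beyond the last change. ∎

When $\Psi=0$, we have $\int b^{-1}=c_\beta\zeta^{-1/\beta}\theta^{1/\beta-1}$. The equation in (13) then says $\zeta=\Lambda(\tau)$. Differentiating the integral gives

$$\int b^{-2}=\frac{(\beta-1)u}{\beta\theta},\qquad\int t^\beta b^{-2}=\frac u{\beta\zeta}. \tag{14}$$

Substituting,

$$D=\frac{(\beta-1)(1-a\tau)(1+\rho\tau^2)}{\beta(a+\rho)\tau(\tau-1)}=1-\frac{(1+\rho\tau)(1-a\tau)}{\beta(a+\rho)}\,h(\tau)R(\tau). \tag{15}$$

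So $D<1$ exactly when $\tau>\tau_*$, and $D'(\tau_*)<0$.

### Proof of the Eigenvalue Limit (2)

Take $\Psi=0$ and any $\tau\in(\tau_*,\alpha)$ that is not an eigenvalue of $\Sigma$. Locally, $\widehat C$ has exactly $\#\{l:\tau_l>\tau\}$ eigenvalues above $\Lambda(\tau)\mu_N$. Letting $\tau\downarrow\sigma$ gives the upper bound in (2). If $\tau_j>\tau_*$, letting $\tau\uparrow\tau_j$ gives the lower bound.

Suppose now that $\tau_j\le\tau_*$. Let $r=\#\{l:\tau_l>\tau_*\}$ and $\zeta_*=\Lambda(\tau_*)$. Choose $r+j$ orthonormal eigenfunctions $e_l'$ of $\Sigma$ with eigenvalues $s_l\in[0,\tau_*)$. Each function $d_l(\tau)=p(\tau)-q(\tau)s_l$ is positive at $\tau_*$ and has positive derivative. Set

$$\Psi=C_y^{1/2}\Big(\sum_ld_l(\tau_*)\,e_l'\otimes e_l'\Big)C_y^{1/2}.$$

The eigenvalue of $\Sigma^{t\Psi}$ along $e_l'$ exceeds $\tau$ exactly when $t\,d_l(\tau_*)>d_l(\tau)$.

Fix a small $\epsilon>0$. Apply Lemma 2 with $t=1+\epsilon$ and $\tau$ just above $\tau_*$. Apply it again with $t=1+2\epsilon$ and $\tau=\tau_*+K\epsilon$, for a large constant $K$. Since $\Lambda'(\tau_*)=0$, we obtain locally

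$$\lambda_{r+j}\big(\widehat C+(1+\epsilon)\Psi\big)\ge\zeta_*\mu_N,\qquad\lambda_{r+1}\big(\widehat C+(1+2\epsilon)\Psi\big)\le(\zeta_*+C\epsilon^2)\mu_N .$$

The first operator is a convex combination of $\widehat C$ and the second, with weight $\vartheta=\epsilon/(1+2\epsilon)$ on $\widehat C$. Weyl's inequality gives

$$\zeta_*\le\vartheta\,\widehat\lambda_j/\mu_N+(1-\vartheta)(\zeta_*+C\epsilon^2).$$

Thus $\widehat\lambda_j/\mu_N\ge\zeta_*-O(\epsilon)$ locally. ∎

### From Eigenvalues to Eigenfunctions

From now on, $u,p,q,\theta,h,R$ are evaluated at $\sigma$ unless another argument is indicated. Put $\zeta=\Lambda(\sigma)$ and $r=\#\{l:\tau_l>\sigma\}$. Let $\nu$ be the probability measure on $[0,\infty)$ with density proportional to $t^\beta(\zeta t^\beta+\theta)^{-2}$.

The next lemma is a form of the Hellmann–Feynman principle that needs no gap below $\widehat\lambda_j$.

**Lemma 3.** *Let $\Psi$ be as in (12). If $\tau_j>\tau_*$, assume that $\tau_j$ is simple or that $\Omega=0$ and $\omega=0$. Then $\langle\widehat v_j,\Psi\widehat v_j\rangle/\mu_N$ converges locally to*

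$$\ell=\int f\,d\nu+\frac{(\beta-1)\zeta\eta}{\theta}+\zeta hR\,\dot\tau,\qquad \dot\tau=\frac{\langle e_j,\Omega e_j\rangle}q+q\omega\langle g,e_j\rangle^2 . \tag{16}$$

*The last term of $\ell$ is omitted if $\sigma=\tau_*$, in which case $R=0$. For $\Psi=\widehat C_x$, the same convergence holds with $\ell=q\sigma\zeta h$.*

*Proof.* We first show that, for each sufficiently small fixed $\epsilon\neq0$, locally

$$\lambda_{r+1}(\widehat C+\epsilon\Psi)\le z_\epsilon:=\mu_N(\zeta+\ell\epsilon+C\epsilon^2), \tag{17}$$

with $C$ independent of $\epsilon$.

For $\Psi$ in (12), let $Z(\tau,\epsilon)$ be the level that solves the equation in (13) for the perturbation $\epsilon\Psi$. This function and the corresponding $D(\tau,\epsilon)$ are smooth near $(\sigma,0)$, and $Z(\tau,0)=\Lambda(\tau)$. Implicit differentiation and (14) give

$$\partial_\epsilon Z(\sigma,0)=\int f\,d\nu+(\beta-1)\zeta\eta/\theta .$$

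We apply Lemma 2 at a value of $\tau$ chosen as follows, where $K$ is a large constant.

- If $\sigma>\tau_*$, take $\tau=\sigma+\epsilon\dot\tau+K\epsilon^2$. Then $D<1$ for small $\epsilon$. The $(r+1)$-th eigenvalue of $\Sigma^{\epsilon\Psi}$ is $\sigma+\epsilon\dot\tau+O(\epsilon^2)$, with an implied constant independent of $K$ once $|\epsilon|\le1/K$.
- If $\sigma=\tau_*$, take $\tau=\sigma+K|\epsilon|$. Then $D<1$ because $D'(\tau_*)<0$. Also $\lambda_{r+1}(\Sigma^{\epsilon\Psi})\le\sigma+O(|\epsilon|)$.

In both cases, for small $\epsilon$, exactly $r$ eigenvalues of $\Sigma^{\epsilon\Psi}$ exceed $\tau$ and none equals it. Since $\Lambda'(\sigma)=\zeta hR$, which vanishes in the second case, $Z(\tau,\epsilon)=\zeta+\ell\epsilon+O(\epsilon^2)$. This proves (17).

For $\Psi=\widehat C_x$, use $\widehat C(\alpha)+\epsilon\widehat C_x=(1+\epsilon)\widehat C(\alpha/(1+\epsilon))$. By (2) and $\tau_{r+1}\le\sigma$, the local limit of its $(r+1)$-th eigenvalue, divided by $\mu_N$, is at most $(1+\epsilon)\Lambda_{\alpha/(1+\epsilon)}(\sigma)$. The derivative of this bound at $\epsilon=0$ is

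$$\zeta\left(1+\frac{\beta a\sigma}{1-a\sigma}+\frac{(\beta-1)a}{a+\rho}\right)=p\zeta h=q\sigma\zeta h .$$

So (17) holds in this case too.

Now put $\|v\|_N^2=\langle v,(C_y+\mu_NI)v\rangle$. Choose $\tau'\in(\sigma,\alpha)$ such that $\Sigma$ has no eigenvalue in $(\sigma,\tau']$, and note that $\Lambda(\tau')>\zeta$. Apply Lemma 2 at $\tau'$ with $\Omega=-cI$, for a small $c>0$. Locally, $\widehat C-cC_y$ has at least $r$ eigenvalues above $(\zeta+2c)\mu_N$. By (2), there is then an $r$-dimensional space $\mathcal V$ on which

$$\langle w,(\widehat C-\widehat\lambda_j)w\rangle\ge c\|w\|_N^2 .$$

In particular, $\widehat v_j\notin\mathcal V$.

Let $B=\epsilon\Psi-(z_\epsilon-\widehat\lambda_j)I$. By (2), locally $|\widehat\lambda_j/\mu_N-\zeta|\le\epsilon^2$. Together with (11) and $\widehat z\otimes\widehat z\preceq(\widehat{\operatorname{Var}}\,\psi)\,\widehat C_x$, this gives

$$|\langle v,Bv'\rangle|\le C|\epsilon|\,\|v\|_N\|v'\|_N\quad\text{for all }v,v'.$$

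By (17), the span of $\mathcal V$ and $\widehat v_j$ contains a nonzero $v$ with $\langle v,(\widehat C-\widehat\lambda_j+B)v\rangle\le0$. For small $\epsilon$ this $v$ cannot lie in $\mathcal V$, so we may write $v=\widehat v_j+w$ with $w\in\mathcal V$. Since $(\widehat C-\widehat\lambda_j)\widehat v_j=0$,

$$0\ge\langle\widehat v_j,B\widehat v_j\rangle-2C|\epsilon|\,\|\widehat v_j\|_N\|w\|_N+\tfrac c2\|w\|_N^2\ge\langle\widehat v_j,B\widehat v_j\rangle-C'\epsilon^2\|\widehat v_j\|_N^2 .$$

Using $\|\widehat v_j\|_N^2\ge\mu_N$, we conclude that locally

$$\epsilon\left(\langle\widehat v_j,\Psi\widehat v_j\rangle-\ell\mu_N\right)\le C''\epsilon^2\|\widehat v_j\|_N^2 . \tag{18}$$

The argument also applies to $\Psi=C_y$ without simplicity, since $\Sigma^{\epsilon\Psi}$ is then a scalar shift of $\Sigma$. With this $\Psi$ and one small $\epsilon>0$, (18) gives $\|\widehat v_j\|_N^2\le C\mu_N$ locally. Applying (18) with arbitrarily small $\epsilon$ of both signs proves the lemma. ∎

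### Proofs of the Theorems

**Theorem 1.** The limit (2) was proved above. Lemma 3 with $\Omega=0$ and $\omega=0$ shows that the left side of (3) converges to $\int f\,d\nu$ when $f$ has compact support. Both sides are integrals against probability measures, so the convergence extends to bounded continuous $f$. Rescaling $t$ by $(\theta/\zeta)^{1/\beta}=u\theta/c_\beta=\kappa$ gives (3).

Since $\nu$ has no atom at 0, each fixed coordinate of the unit vector $\widehat v_j$ tends to zero. This gives the last assertion. ∎

**Theorem 2.** First let $\psi$ be bounded and standardized. We use Lemma 3 four times. In the last row we use the identity $\sigma hR+(\beta-1)/(\sigma-1)=\sigma h$.

| Perturbation | $\langle\widehat v_j,\Psi\widehat v_j\rangle$ | Limit after division by $\mu_N$ |
|---|---|---|
| $\widehat z\otimes\widehat z$ | squared sample covariance of label and score | $q\zeta hR\langle g,e_j\rangle^2$ |
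| $\widehat C_x$ | sample variance of the score | $q\zeta h\sigma$ |
| $\Omega=g\otimes g$ | squared covariance for a new pair | $q^{-1}\zeta hR\langle g,e_j\rangle^2$ |
| $\Omega=\Sigma$, so $\eta=1$ | variance of a new score | $q^{-1}\zeta h\sigma$ |

If $\tau_j\le\tau_*$, the first and third limits are zero, while the other two are positive. This includes the case $\tau_j=1$. Otherwise $\sigma=\tau_j$, and both squared correlations converge to

$$R\,\langle g,e_j\rangle^2/\tau_j=R\operatorname{corr}(\psi,\chi_j)^2 .$$

For a general standardized label, choose a bounded standardized $\psi'$ within $\delta$ of it in $L^2$. By Cauchy–Schwarz and the law of large numbers, replacing $\psi$ by $\psi'$ changes either correlation by at most $\delta+o_P(1)$, uniformly in $\alpha$. Letting $\delta\to0$ completes the proof. ∎

**Theorem 3.** Let $s_i$ be the foreground scores, centered and scaled to have sample variance one. Choose the sign of $\widehat v_j$ so that their sample covariance with $\chi_j$ is nonnegative. Any square-integrable $\psi$ is a multiple of $\chi_j$ plus a variable uncorrelated with $\chi_j$. Applying Theorem 2 to the two parts gives

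$$\frac1N\sum_is_i\psi_i\rightrightarrows\sqrt{R/\tau_j}\,\operatorname{Cov}(\psi,\chi_j).$$

Taking $\psi=\langle x,\phi_k\rangle$, each coordinate of $N^{-1}\sum_is_ix_i$ converges to the corresponding coordinate of $\sqrt{R\tau_j}\,w_j$.

By Cauchy–Schwarz, for every $\alpha$, the coordinates $k>K$ have total squared size at most

$$\frac1N\sum_i\sum_{k>K}\langle x_i,\phi_k\rangle^2 .$$

The mean of this bound tends to zero as $K\to\infty$. Hence $N^{-1}\sum_is_ix_i$ converges to $\sqrt{R\tau_j}\,w_j$ in $L^2([0,1])$, uniformly in $\alpha\ge\alpha_0$. This curve is a positive multiple of $\widehat C_x\widehat v_j$. When $R\ge\delta$ its limit is bounded away from zero, and normalizing proves the theorem. ∎
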